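# Universality and Hardness of the Consistency Equations of Infinite-Horizon Major Minor LQG Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium laws of an infinite-horizon major-minor (MM) LQG mean-field game (MFG) come from a stabilizing solution of algebraic consistency equations, whose existence and uniqueness are usually assumed. We show that the set of stabilizing solutions can be isomorphic to any compact real algebraic set. This holds with one minor type, positive definite weights, and a major agent with a single effective input. For rational data, deciding existence is $\exists\mathbb R$-complete and deciding uniqueness is coNP-hard. When the solution is unique, its digits cannot in general be computed in polynomial time unless NP = RP. Unconditionally, for infinitely many state dimensions $n$, there is a system whose unique solution cannot be obtained exactly by arithmetic and eigenvalue problems of order at most $2^{(\sqrt n-9)/4}$.

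**Keywords:** major-minor mean-field games, LQG systems, Riccati equations, computational complexity

## 1. Introduction

Fixed-point iterations and invariant subspace methods are the standard tools for the stationary equations of LQG mean-field games and control [1–3]. When all agents are asymptotically negligible, these equations reduce to an individual Riccati equation and a second, possibly nonsymmetric, one. Each is solved by the spectral decomposition of a single matrix.

Games with a major agent were introduced by Huang [4]. In such games the Riccati equations of the major and minor agents are coupled through the coefficients of the mean-field dynamics. Firoozi, Jaimungal and Caines [5] derive these *consistency equations* by convex analysis, without postulating the mean-field dynamics. Their finite-horizon form also results from the master equations [6] and from the probabilistic approach [7, 8].

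Each agent's problem is convex, but this does not solve the coupled equations. On the infinite horizon, Assumption 11 of [5] requires the parameters to lie in a set where a unique stabilizing solution exists, and that set is not described. Sufficient conditions for well-posedness are known for some nonlinear finite-horizon MM games [9, 10]. It is natural to seek a checkable replacement for Assumption 11, and an invariant subspace method that produces the solution.

Related models are known to have several equilibria. Examples are feedback equilibria of LQ games [11, 12] and discretionary policy [13], where a large optimizer faces forward-looking small agents. Universality theorems in the style of Mnëv [14] and $\exists\mathbb R$-completeness are known for finite games [15, 16]. Hardness is also known for constrained linear control design [17] and for finite-state MFGs with nonlinear coupling [18]. To our knowledge, no universality theorem or complexity lower bound was known for the MM LQG consistency equations.

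In this work we show that neither an efficient test nor a small eigenvalue formula exists in general, the former under standard complexity assumptions. The results are as follows.

- Every compact real algebraic set is isomorphic to the set of stabilizing solutions of some system. All these solutions meet the detectability, stabilizability and offset requirements of [5]. In a given dimension, only the major agent's state weight has to be varied.
- Deciding whether a stabilizing solution exists is $\exists\mathbb R$-complete. Verifying Assumption 11 is coNP-hard, even when one solution is supplied.
- Assuming existence and uniqueness does not make the solution accessible. Computing its digits is NP-hard under randomized reductions, and an exact formula can require eigenvalue problems of order $2^{\Omega(\sqrt n)}$.

These are worst-case statements about the stationary equations. The construction uses repeated eigenvalues, and we make no claim about generic data or finite horizons.

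Section 2 collects the results that we quote. Section 3 recalls the model. Section 4 analyses the consistency equations of one family of systems, and Section 5 derives universality and the lower bounds.

## 2. Real Algebraic Overview

**Definition 1.** The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of polynomial equations with integer coefficients. The class $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subset\exists\mathbb R$ and $\mathrm{coNP}\subset\forall\mathbb R$.

Two subsets of real affine spaces are *isomorphic* if there are mutually inverse maps between them given by rational functions without poles on these sets.

**Theorem 1 (Schaefer [19]).** It is $\exists\mathbb R$-complete to decide whether finitely many integer polynomials of degree at most two have a common zero in the closed unit ball.

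**Theorem 2 (Valiant and Vazirani [20]).** If a polynomial-time algorithm finds the satisfying assignment of every Boolean circuit that has exactly one, then NP = RP.

**Theorem 3 (Schmüdgen [21]).** A polynomial that is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials.

## 3. Major Minor LQG Mean-Field Game Systems

### 3.1. Dynamics and Cost Functionals

We use the model of [5, Sec. 4.4] with one minor type, identity control weights, and no cross or affine terms. Lower bounds for this subclass apply to the full model. States lie in $\mathbb R^n$, controls lie in $\mathbb R^m$, and $x^{(N)}$ is the average of the $N$ minor states. The dynamics are
$$
\begin{aligned}
dx^0_t&=(A_0x^0_t+F_0x^{(N)}_t+B_0u^0_t)\,dt+\sigma_0\,dw^0_t,\\
dx^i_t&=(Ax^i_t+Fx^{(N)}_t+Gx^0_t+Bu^i_t)\,dt+\sigma\,dw^i_t .
\end{aligned}
$$
For a discount rate $\rho>0$, the costs are
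$$
\begin{aligned}
J_0&=\tfrac12\mathbb E\int_0^\infty e^{-\rho t}\big\{\|x^0_t-H_0x^{(N)}_t\|^2_{Q_0}+\|u^0_t\|^2\big\}dt,\\
J_i&=\tfrac12\mathbb E\int_0^\infty e^{-\rho t}\big\{\|x^i_t-Hx^0_t-\widehat Hx^{(N)}_t\|^2_{Q}+\|u^i_t\|^2\big\}dt .
\end{aligned}
$$
The noise coefficients do not enter the consistency equations and are arbitrary.

### 3.2. Consistency Equations

The mean field satisfies $d\bar x_t=(\bar A\bar x_t+\bar Gx^0_t+\bar m)\,dt$. Define
$$
\mathbb A_0=\begin{bmatrix}A_0&F_0\\ \bar G&\bar A\end{bmatrix},\quad
\mathbb B_0=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
\mathbb A_c=\mathbb A_0-\mathbb B_0\mathbb B_0^\intercal\Pi_0,\quad
\mathbb A_1=\begin{bmatrix}A&[G,F]\\0&\mathbb A_c\end{bmatrix},\quad
\mathbb B_1=\begin{bmatrix}B\\0\end{bmatrix},
$$
$$
\mathbb Q_0=[I,-H_0]^\intercal Q_0[I,-H_0],\qquad
\mathbb Q_1=[I,-H,-\widehat H]^\intercal Q[I,-H,-\widehat H].
$$
Let $[\Pi_{11},\Pi_{12},\Pi_{13}]$ be the first block row of $\Pi_1$. The consistency equations are
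$$
\rho\Pi_j=\Pi_j\mathbb A_j+\mathbb A_j^\intercal\Pi_j-\Pi_j\mathbb B_j\mathbb B_j^\intercal\Pi_j+\mathbb Q_j,\qquad j=0,1,\tag{1}
$$
$$
[\bar G,\bar A]=[G,A+F]-BB^\intercal\Gamma,\qquad \Gamma:=[\Pi_{12},\Pi_{11}+\Pi_{13}].\tag{2}
$$
They are accompanied by the offset equations
$$
\rho s_j=\dot s_j+(\mathbb A_j-\mathbb B_j\mathbb B_j^\intercal\Pi_j)^\intercal s_j+\Pi_j\mathbb M_j,\qquad \bar m=-B\mathbb B_1^\intercal s_1,\tag{3}
$$
where $\mathbb M_0=(0,\bar m)$ and $\mathbb M_1=(0,\mathbb M_0-\mathbb B_0\mathbb B_0^\intercal s_0)$.

**Definition 2.** A real solution $(\Pi_0,\Pi_1,\bar A,\bar G)$ of (1)–(2), with symmetric $\Pi_j$, is *stabilizing* if $\mathbb A_j-\mathbb B_j\mathbb B_j^\intercal\Pi_j-\frac\rho2I$ is Hurwitz for $j=0,1$. It is *regular* if, in addition,

- the pairs $(\mathbb Q_j^{1/2},\mathbb A_j-\frac\rho2I)$ are detectable, and
- zero is the only solution of (3) that is $O(e^{\rho t/2})$.

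Riccati equations generally have non-stabilizing roots, so we understand uniqueness in [5] as uniqueness among stabilizing solutions. Assumptions 11–13 of [5] then take the following form, stabilizability being automatic.

**Assumption A.** There is exactly one stabilizing solution, and it is regular.

**Lemma 1 (Reduced Equations).** Suppose that
$$
\rho\Pi_{11}=\Pi_{11}A+A^\intercal\Pi_{11}-\Pi_{11}BB^\intercal\Pi_{11}+Q\tag{4}
$$
has a solution for which $A-BB^\intercal\Pi_{11}-\frac\rho2I$ is Hurwitz. Then the stabilizing solutions correspond bijectively to the pairs $(\Pi_0,\Gamma)$ that satisfy (1) for $j=0$ and
$$
\rho\Gamma=\Gamma\mathbb A_c+A^\intercal\Gamma+Q[-H,I-\widehat H],\tag{5}
$$
with $[\bar G,\bar A]$ given by (2) and $\mathbb A_c-\frac\rho2I$ Hurwitz.

*Proof.* The minor agent's closed-loop matrix is block triangular, with diagonal blocks $A-BB^\intercal\Pi_{11}$ and $\mathbb A_c$. The upper left block of (1) for $j=1$ is (4), which has at most one stabilizing solution. With $\Pi'=[\Pi_{12},\Pi_{13}]$, the upper right block is
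$$
\rho\Pi'=\Pi_{11}[G,F]+\Pi'\mathbb A_c+A^\intercal\Pi'-\Pi_{11}BB^\intercal\Pi'-Q[H,\widehat H].
$$
Add (4) multiplied on the right by $[0,I]$, and use $[0,I]\mathbb A_c=[\bar G,\bar A]$. This turns the block into the equivalent equation (5). The lower right block is a Lyapunov equation for $\mathbb A_c-\frac\rho2I$, so it has exactly one solution. $\square$

**Remark 1 (Passive Major Agent).** If $B_0=0$, then $\mathbb A_c$ does not involve $\Pi_0$. Equation (5) then says that the graph of $\Gamma$ is an invariant subspace of a fixed $3n\times3n$ matrix. In our examples $B_0$ has rank one.

## 4. A Family of Systems

In this section $\rho=2$. Fix $r\ge2$ and put
$$
m=r+2,\qquad n=m^2,\qquad \gamma=m+2 .
$$

### 4.1. Dynamics

Write $X=(x^0,\bar x)\in\mathbb R^{2n}$, where
$$
x^0=(x,v),\qquad v=(v_1,\dots,v_r,v'),\qquad \bar x=(z,y_1,\dots,y_r,\omega).
$$
Here $x\in\mathbb R$, $v'\in\mathbb R^{2m-1}$, and $v_l,z,y_l,\omega\in\mathbb R^m$. Let
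$$
\mu_i=i+1,\qquad M=\operatorname{diag}(\mu_1,\dots,\mu_m),\qquad D=(\mu_i^{1-j})_{1\le i\le m,\;0\le j\le m-1}.
$$
The matrix $D$ is a row-scaled Vandermonde matrix, so it is invertible.

Define $\mathcal A,b,\mathcal B$ by letting $\dot X=\mathcal AX+bu+\mathcal Bp$, with $u\in\mathbb R$ and $p\in\mathbb R^m$, stand for
$$
\begin{gathered}
\dot x=u,\qquad \dot v=0,\qquad \dot z=0,\qquad \dot y_1=p,\qquad \dot y_l=y_{l-1}\quad(2\le l\le r),\\
\dot\omega=M\omega+\mathbf 1x-Dy_1 .
\end{gathered}\tag{6}
$$
Define the matrices $Z$ and $L$ by
$$
ZX=z,\qquad LX=-\gamma y_1+(\gamma+1)^2D^{-1}\omega .
$$
Then $Lb=0$ and $L\mathcal B=-\gamma I$.

Let $\mathbf e$ be the first coordinate vector of $\mathbb R^n$, and let $B$ be the inclusion of the block $y_1$ in $\mathbb R^n$. Thus $b=(\mathbf e,0)$ and $\mathcal B=(0,B)$. The remaining coefficients of the dynamics are
$$
\begin{gathered}
A_0=\tfrac12\mathbf e\mathbf e^\intercal,\qquad F_0=0,\qquad B_0=[\mathbf e,0,\dots,0],\\
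A=(2-\gamma)I,\qquad [G,A+F]=[0,I](\mathcal A+\mathcal BL).
\end{gathered}
$$

### 4.2. Cost Functionals

For the minor agents take
$$
Q=(2\gamma-1)I,\qquad Q[-H,I-\widehat H]=B(Z+\gamma L-L\mathcal A).
$$
The stabilizing solution of (4) is the identity on the range of $B$ and $\frac{2\gamma-1}{2\gamma-2}I$ on its orthogonal complement. In particular $B^\intercal\Pi_{11}=B^\intercal$.

For the major agent take
$$
x^0-H_0\bar x=(x,v_1-y_1,\dots,v_r-y_r,v'),\qquad Q_0=\operatorname{diag}(\tfrac34,W_1,\dots,W_r,I).
$$
The positive definite $m\times m$ matrices $W_l$ are the only free parameters. We have $\mathbb Q_0=\frac34bb^\intercal+\mathcal Q$, where
$$
X^\intercal\mathcal QX=\sum_{l=1}^r\|v_l-y_l\|^2_{W_l}+\|v'\|^2 .
$$

**Remark 2 (Stability).** The matrices $A_0$, $A$, $A+F$ and $A+F-BB^\intercal\Pi_{11}$ have their spectra in $\operatorname{Re}s<\rho/2$. Indeed, in the coordinates $(Dy_1,\omega)$, the nonzero eigenvalues of the last two are those of the blocks
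$$
\begin{bmatrix}-\gamma'&(\gamma+1)^2\\-1&\mu_i\end{bmatrix},
$$
with $\gamma'=\gamma$ and $\gamma'=\gamma+1$ respectively. These blocks have negative trace and positive determinant. So the examples also satisfy the Hurwitz condition used for finite populations in [3].

### 4.3. Solutions to the Consistency Equations

For $k=(k_0,\dots,k_{r+1})\in\mathbb R^m$ define
$$
S_k(s)=\sum_{j=0}^{r+1}k_js^{-j},\qquad \nu=\frac1{s(2-s)} .
$$
The next theorem reduces the consistency equations to quadratic equations for $k=B^\intercal\bar G\mathbf e$. This vector is one block of the response of the mean field to the major agent's state.

**Theorem 4 (Solutions of the Family).**

(i) For every stabilizing solution, $k=B^\intercal\bar G\mathbf e$ satisfies
$$
k_0=1,\qquad S_k(s)S_k(2-s)+\sum_{l=1}^r(k^\intercal W_lk)\,\nu^{l+1}\equiv1 .\tag{7}
$$

(ii) Let $k$ satisfy (7) and the following two conditions.

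- (a) $S_k$ has no zero in $\operatorname{Re}s\ge1$.
- (b) The only $h\in\mathbb R^m$ with $h_0=0$ for which
$$
S_k(2-s)S_h(s)+\sum_{l=1}^r(k^\intercal W_lh)\,\nu^{l+1}\tag{8}
$$
has no pole at $s=0$ is $h=0$.

Then exactly one stabilizing solution has $B^\intercal\bar G\mathbf e=k$, and it is regular. Its entries are fixed rational functions of $(k,W_1,\dots,W_r)$ with rational coefficients and no pole at this point.

*Proof.* We first rewrite the equations. Equation (5) reads
$$
\Gamma(\gamma I-\mathbb A_c)=B(Z+\gamma L-L\mathcal A).
$$
For a stabilizing solution $\gamma I-\mathbb A_c$ is invertible, so $\Gamma=B(L-P)$ for a unique matrix $P$. Put $\Pi=\Pi_0-\frac12bb^\intercal$ and $\kappa=-b^\intercal\Pi$. Then
$$
\mathbb A_0=\mathcal A+\mathcal BP+\tfrac12bb^\intercal,\qquad \mathbb A_c=\mathcal A+\mathcal BP+b\kappa,\qquad k=Pb .
$$
We have $L\mathbb A_c=L\mathcal A-\gamma P$ and $b^\intercal(\mathcal A+\mathcal BP)=0$. Hence (5) and the major agent's Riccati equation become
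$$
P\mathbb A_c=Z,\qquad 2\Pi=\Pi\mathbb A_c+\mathbb A_c^\intercal\Pi+\kappa^\intercal\kappa+\mathcal Q,\qquad \kappa=-b^\intercal\Pi .\tag{9}
$$
By Lemma 1, the stabilizing solutions are the solutions of (9) with $\mathbb A_c-I$ Hurwitz. Under this stability condition, the middle equation is equivalent to
$$
\Pi=\int_0^\infty e^{-2t}e^{\mathbb A_c^\intercal t}(\kappa^\intercal\kappa+\mathcal Q)e^{\mathbb A_ct}\,dt.\tag{10}
$$

***(i) Necessity.***

**Step (i.a): Structure of the closed loop.** Let $\mathcal Z$ be the space of vectors $\zeta=(v,z,p,y_1,\dots,y_r)$, which has dimension $2n-1$. Let $\dot\zeta=\mathcal N\zeta$ stand for
$$
\dot v=0,\qquad\dot z=0,\qquad\dot p=z,\qquad\dot y_1=p,\qquad\dot y_l=y_{l-1}.
$$
The matrix $\mathcal N$ is nilpotent, with range $\{v=0,\ z=0\}$. Since $\mathcal Q$ involves only $v$ and $y$, we also regard it as a form on $\mathcal Z$.

Define $\Theta X=(v,z,PX,y)$. The first equation of (9) gives $\Theta\mathbb A_c=\mathcal N\Theta$, so $\operatorname{ran}\Theta$ is $\mathcal N$-invariant. The coordinates $v,z$ of $\Theta X$ are arbitrary, so $\mathcal Z=\operatorname{ran}\Theta+\mathcal N\mathcal Z$. Iterating, as in Nakayama's lemma, gives $\mathcal Z=\operatorname{ran}\Theta+\mathcal N^j\mathcal Z$ for every $j$. Hence $\Theta$ is onto.

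Therefore $\ker\Theta$ is a line, spanned by an eigenvector $X_*$ of $\mathbb A_c$ with a real eigenvalue $\beta<1$. The $x$-coordinate of $X_*$ is nonzero. Otherwise only its block $\omega$ would be nonzero, and $\beta$ would be an eigenvalue of $M$. Thus
$$
X\mapsto(x,\Theta X)\quad\text{is bijective.}\tag{11}
$$

For $h\in\mathbb R^m$, let $\zeta_h\in\mathcal Z$ have $p=h$ and all other blocks zero. Then $\Theta b=\zeta_k$ and $\mathcal N^{r+1}\zeta_h=0$. The vector $b$ is not an eigenvector of $\mathbb A_c$, because $\mathbb A_cb$ has $\omega$-block $\mathbf 1$. So $b\notin\ker\Theta$, which means $k\ne0$.

**Step (i.b): The remaining eigenvalue is zero.** Put $\widehat X(s)=(sI-\mathbb A_c)^{-1}b$. Its blocks $v$ and $z$ vanish, and its block $y_l$ is $ks^{-l-1}$. Since $b^\intercal\mathbb A_c=\kappa$,
$$
S(s):=1+\kappa\widehat X(s)=s\,b^\intercal\widehat X(s).
$$
Write the middle equation of (9) as
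$$
\big((2-s)I-\mathbb A_c\big)^\intercal\Pi+\Pi(sI-\mathbb A_c)=\kappa^\intercal\kappa+\mathcal Q .
$$
Multiplying by $\widehat X(2-s)^\intercal$ on the left and by $\widehat X(s)$ on the right gives Kalman's return difference identity [22]:
$$
S(s)S(2-s)+\sum_{l=1}^r(k^\intercal W_lk)\,\nu^{l+1}=1.\tag{12}
$$

Since $\mathbb A_c^{r+1}b\in\ker\Theta$, we have $(\mathbb A_c-\beta I)\mathbb A_c^{r+1}b=0$. Suppose $\beta\neq0$. Then $\widehat X$ has a pole of order at most $r+1$ at $0$, and $S$ has one of order at most $r$. The factor $S(2-s)$ has no pole there. But the sum in (12) has a pole of order $r+1$, because $k^\intercal W_rk>0$. This contradiction shows that $\beta=0$, so $\mathbb A_c$ is nilpotent.

**Step (i.c): Identification of $S$.** Now $\kappa X_*=b^\intercal\mathbb A_cX_*=0$, so $\kappa=c\Theta$ for a row vector $c$. Therefore
$$
S(s)=1+c(sI-\mathcal N)^{-1}\zeta_k
$$
is a polynomial in $1/s$ of degree at most $r+1$. The last equation of (6) gives
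$$
(s-\mu_i)\,\widehat\omega_i(s)=S(s)/s-(Dk)_i/s^2 .
$$
Since $\widehat X$ has no pole at $\mu_i$, we obtain $S(\mu_i)=(Dk)_i/\mu_i=S_k(\mu_i)$. These $r+2$ conditions force $S=S_k$. Hence $k_0=1$, and (12) is (7).

***(ii) Sufficiency.*** Let $u_k(t)$ be the polynomial with Laplace transform $S_k-1$. By (a), $S_k(2)\neq0$, so we may define
$$
\chi_k=\int_0^\infty e^{-2t}\,\zeta_k^\intercal e^{\mathcal N^\intercal t}\mathcal Qe^{\mathcal Nt}\,dt,\qquad c_k=-\chi_k\,S_k(2I-\mathcal N)^{-1}.
$$
Equivalently, $c_k$ is the unique solution $c$ of
$$
c+c\int_0^\infty e^{-2t}u_k(t)e^{\mathcal Nt}\,dt+\chi_k=0.\tag{13}
$$
Given $(x,\zeta)$, let $(x(t),\zeta(t))$ be the polynomial solution of
$$
\dot x=c_k\zeta,\qquad\dot\zeta=\mathcal N\zeta\tag{14}
$$
that starts there. Define $T_k(x,\zeta)=(x,v,z,y,\omega)$, where
$$
\omega=-\int_0^\infty e^{-Mt}\big(\mathbf 1x(t)-Dy_1(t)\big)\,dt .\tag{15}
$$
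This is the only initial value for which the last equation of (6) has a solution that is $o(e^{2t})$.

**Step (ii.a): Uniqueness.** Consider a stabilizing solution with $Pb=k$. By part (i), $\kappa=c\Theta$ and $\kappa e^{\mathbb A_ct}b=u_k(t)$. Substituting (10) into $\kappa=-b^\intercal\Pi$ gives (13), so $c=c_k$. All closed-loop trajectories are polynomial, so $X=T_k(x,\Theta X)$. Thus $T_k$ is the inverse of (11). This determines $P$ and $\kappa$, and then $\Pi$.

**Step (ii.b): Existence.** For $h\in\mathbb R^m$ put $U_h(s)=c_k(sI-\mathcal N)^{-1}\zeta_h$. This is a polynomial in $1/s$ of degree at most $r+1$, with no constant term. We claim that
$$
S_k(2-s)U_h(s)+\sum_{l=1}^r(k^\intercal W_lh)\,\nu^{l+1}\quad\text{has no pole at }0.\tag{16}
$$
If a row vector $f(s)=\sum_jf_js^j$ is analytic at $0$, then the principal part of $f(s)(sI-\mathcal N)^{-1}$ is $(\sum_jf_j\mathcal N^j)(sI-\mathcal N)^{-1}$. Take
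$$
f(s)=S_k(2-s)\,c_k+\zeta_k^\intercal\big((2-s)I-\mathcal N^\intercal\big)^{-1}\mathcal Q .
$$
Then $\sum_jf_j\mathcal N^j=c_kS_k(2I-\mathcal N)+\chi_k=0$, and $f(s)(sI-\mathcal N)^{-1}\zeta_h$ is the function in (16). This proves the claim.

Since $S_k(2)\ne0$, property (16) determines $U_h$ among polynomials in $1/s$ with no constant term. By (7), $S_k-1$ has this property for $h=k$. Hence $U_k=S_k-1$.

By (15), the block $\omega$ of $T_k(x,\zeta_h)$ has entries
$$
-\big(x+U_h(\mu_i)-S_h(\mu_i)\big)/\mu_i .
$$
In particular $T_k(1,\zeta_k)=b$. An element of $\ker T_k$ has the form $(0,\zeta_h)$ with $U_h=S_h$ at all the $\mu_i$, and hence identically. Then $h_0=0$, and (16) together with (b) gives $h=0$. So $T_k$ is invertible.

Define $P$ and $\kappa$ by
$$
PT_k(x,\zeta)=p,\qquad \kappa T_k(x,\zeta)=c_k\zeta .
$$
Then $Pb=k$, and $T_k$ maps the solutions of (14) to solutions of (6) with $u=\kappa X$ and $p=PX$. Hence $\mathbb A_c=\mathcal A+\mathcal BP+b\kappa$ is nilpotent, and $\dot p=z$ gives $P\mathbb A_c=Z$.

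Define $\Pi$ by (10). The control along the trajectory from $b$ is $u_k$, because $U_k=S_k-1$. So (13) gives $\kappa=-b^\intercal\Pi$, and (9) holds. Every quantity was obtained by solving nonsingular linear systems, which proves the rationality statement.

**Step (ii.c): Detectability.** The matrix $\mathbb A_1-I$ is Hurwitz, which settles $j=1$. For $j=0$, let $\mathbb A_0X=\alpha X$ with $\operatorname{Re}\alpha\ge1$ and $\mathbb Q_0X=0$. The rows of $x,v,z$ give $x=0$, $v=0$ and $z=0$. Then $y=0$, because $W_l>0$, and the row of $y_1$ gives $PX=0$. By (11), $X=0$.

**Step (ii.d): Offsets.** Consider a solution of (3) that is $O(e^t)$. Put $u_s=-b^\intercal s_0$ and $p_s=-\mathbb B_1^\intercal s_1$, so that $\mathbb M_0=\mathcal Bp_s$. Multiply the equation for $s_1$ by $-\mathbb B_1^\intercal$, and use $B^\intercal[\Pi_{12},\Pi_{13}]=L-P-\mathcal B^\intercal$. The result is
$$
\dot p_s=-P(\mathcal Bp_s+bu_s).
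$$
Let $X$ solve $\dot X=\mathbb A_cX+\mathcal Bp_s+bu_s$ with $X(0)=0$, and put
$$
u=\kappa X+u_s,\qquad p=PX+p_s,\qquad\psi=\Pi X+s_0 .
$$
These functions solve a linear system with constant coefficients. They are therefore finite sums of terms $t^je^{\alpha t}$, with $\operatorname{Re}\alpha\le1$.

We have $\dot p=z$, so $\zeta=(v,z,p,y)$ satisfies $\dot\zeta=\mathcal N\zeta$. By (3) and (9),
$$
\dot\psi=(2I-\mathbb A_c^\intercal)\psi-\kappa^\intercal u-\mathcal QX,\qquad u=-b^\intercal\psi .
$$
Integrating from infinity gives
$$
u(t)+\int_0^\infty e^{-2\theta}u_k(\theta)u(t+\theta)\,d\theta=-\chi_k\zeta(t).
$$
By (13), the function $c_k\zeta(t)$ solves the same equation. The operator on the left maps $t^je^{\alpha t}$ to $S_k(2-\alpha)t^je^{\alpha t}$ plus terms of lower degree. By (a) it is injective on our class of functions, so $u=c_k\zeta$.

It follows that $(x,\zeta)$ solves (14) and $X=T_k(x,\zeta)$. Since $X(0)=0$, the functions $X$ and $\zeta$ vanish identically. Hence $p_s=0$ and $\bar m=0$. The equations for $s_0$, and then for $s_1$, are now homogeneous with all exponents in $\operatorname{Re}\alpha>1$. Thus $s_0=0$ and $s_1=0$. $\square$

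## 5. Universality and Lower Bounds

### 5.1. Prescribing the Solution Set

We now choose the weights $W_l$ so that (7) becomes a given system of quadratic equations.

**Theorem 5 (Realization).** Let $\rho>0$. Let $f_1,\dots,f_g$ be real polynomials of degree at most two in $d$ variables, where the quadratic part of $f_1$ is positive definite. Let $V$ be their real zero set. There is a system with $m=d+g+3$ and $n=m^2$ that has the following properties.

(i) The weights $Q_0,Q$ are positive definite, $B_0$ has rank one, and $F_0=0$. All coefficients other than $Q_0$ depend only on $m$ and $\rho$.

(ii) An affine function of $\bar G$ is an isomorphism from the set of stabilizing solutions onto $V$.

(iii) Every stabilizing solution is regular. Hence Assumption A holds if and only if $V$ is a single point.

(iv) If $\rho$ and the $f_l$ are rational, then the system and the affine function are rational and computable in polynomial time. The inverse map also has rational coefficients.

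*Proof.* It suffices to treat $\rho=2$. For general $\rho$, add $(\frac\rho2-1)I$ to $A_0$ and $A$. This shifts $\bar A$ by the same matrix, multiplies the offsets by $e^{(\rho/2-1)t}$, and leaves $\Pi_0,\Pi_1,\bar G$ unchanged. We use the family of Section 4 with $r=d+g+1$.

**Step (a): Normalization.** Regard the given variables as the last $d$ coordinates of $\xi\in\mathbb R^{r+1}$. Let $f_0$ be the sum of the squares of the other coordinates, which include $\xi_1$ and $\xi_2$. Put
$$
\phi_1=f_1+f_0,\qquad \phi_l=\phi_1+\delta f_l\quad(2\le l\le g),\qquad \phi_l=\phi_1+f_0\quad(g<l\le r).
$$
Choose $\delta>0$ so small that every $\phi_l$ has a positive definite quadratic part. The common zero set of the $\phi_l$ is $\{0\}\times V$. Let $\Phi_l(t,\xi)$ be the quadratic form with $\Phi_l(1,\xi)=\phi_l(\xi)$.

Below, $C\geq2$ and the constants in $O(\cdot)$ depend only on $r$ and the $\phi_l$. For $C$ large,
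$$
\Phi_l(t,\xi)\ge\|\xi\|^2/C-Ct^2.\tag{17}
$$
In particular, $V$ lies in the ball of radius $C$.

**Step (b): A base point.** The numbers $1/s$ and $1/(2-s)$ have sum $2\nu$ and product $\nu$. Their power sums $\pi_j$ therefore satisfy
$$
\pi_1=2\nu,\qquad\pi_2=4\nu^2-2\nu,\qquad\pi_{j+1}=2\nu\pi_j-\nu\pi_{j-1}.
$$
Thus $\pi_j$ has degree $j$ in $\nu$, and it is divisible by $\nu^2$ for $j\ge3$. It follows that
$$
S_k(s)S_k(2-s)=k_0^2+\sum_{l=0}^ra_l(k)\,\nu^{l+1},\qquad a_0(k)=2k_0k_1-2k_0k_2+k_1^2,\tag{18}
$$
where the $a_l$ are quadratic forms with integer coefficients.

There is a unique rational vector $h^\circ$ with $h^\circ_0=0$ and
$$
\sum_{j\geq1}h_j^\circ\pi_j=-(\nu^2+\dots+\nu^{r+1}).
$$
The coefficient of $\nu$ shows that $h_1^\circ=h_2^\circ$. Let $e_0,\dots,e_{r+1}$ be the coordinate vectors of $\mathbb R^m$. For small $\eta>0$ put
$$
k^\circ=e_0+\eta h^\circ+\tfrac12(\eta h_1^\circ)^2e_2 .
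$$
Then $a_0(k^\circ)=0$, and $a_l(k^\circ)=-\eta+O(\eta^2)$ for $1\le l\le r$.

**Step (c): The weights.** Write each $k\in\mathbb R^m$ as $k=k_0k^\circ+(0,\xi)$. Enlarge $C$ if necessary. For $\eta\le1/C$, Young's inequality gives
$$
-a_l(k)\ge\tfrac\eta4k_0^2-\tfrac C\eta\|\xi\|^2,\qquad1\le l\le r .
$$
Put $\lambda=2C^2/\eta$ and $\varepsilon=\eta/\lambda$, and define the symmetric matrices $W_l$ by
$$
k^\intercal W_lk=-a_l(k)+\lambda\,\Phi_l(\varepsilon k_0,\xi).\tag{19}
$$
By (17),
$$
k^\intercal W_lk\ge\Big(\frac\eta4-\frac{\eta^3}{2C}\Big)k_0^2+\frac C\eta\|\xi\|^2,
$$
so $W_l>0$.

By (18) and (19), condition (7) is equivalent to
$$
k_0=1,\qquad a_0(k)=0,\qquad\Phi_l(\varepsilon,\xi)=0\quad(1\le l\le r).
$$
The last equations say that $\xi/\varepsilon\in\{0\}\times V$. They force $\xi_1=\xi_2=0$, and therefore imply $a_0(k)=a_0(k^\circ)=0$. So the solution set of (7) is
$$
\{k^\circ+\varepsilon(0,\dots,0,\theta):\theta\in V\}.\tag{20}
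$$

**Step (d): The conditions of Theorem 4.** On the set (20) we have $k=e_0+O(\eta)$. For small $\eta$ this gives $|S_k(s)-1|<1$ in $\operatorname{Re}s\ge1$, which is condition (a).

Let $h_0=0$, and write $a_l(\cdot,\cdot)$ for the bilinear form of $a_l$. Since $\lambda\varepsilon=\eta$, polarizing (19) gives
$$
k^\intercal W_lh=-a_l(e_0,h)+O(\eta)\|h\| .
$$
Polarizing (18) gives
$$
\sum_{l=1}^ra_l(e_0,h)\,\nu^{l+1}=\tfrac12\big(S_h(s)+S_h(2-s)\big)-(h_1-h_2)\nu .
$$
Hence, up to errors $O(\eta)\|h\|$ in its coefficients, the principal part of (8) at $0$ is
$$
\tfrac12S_h(s)+\frac{h_1-h_2}{2s}.
$$
Its coefficient vector $\frac12(2h_1-h_2,h_2,\dots,h_{r+1})$ has norm at least $\|h\|/3$. For small $\eta$ this proves condition (b). Theorem 4 now gives (ii) and (iii).

**Step (e): Size of the data.** Let the input be rational, of bit size $\Sigma$. The least eigenvalue of a positive definite rational matrix of this size is at least $2^{-\mathrm{poly}(\Sigma)}$. The coefficients of the $a_l$, the entries of $h^\circ$, and the Laurent coefficients used in Step (d) are bounded by $2^{O(r^2)}$. So $1/\delta$, $C$ and all implied constants can be bounded by $2^{\mathrm{poly}(\Sigma)}$, with a fixed polynomial. We may therefore take $\delta,C,\eta$ to be powers of two with polynomially many digits. This proves (iv). $\square$

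**Theorem 6 (Universality).** For every $\rho>0$, every compact real algebraic set $V$ is isomorphic to the set of stabilizing solutions of a system that satisfies (i) and (iii) of Theorem 5.

*Proof.* Choose $R>0$ with $\|\xi\|^2<R$ on $V$. By Theorem 3, there is a polynomial map $h$ with $R-\|\xi\|^2=\|h(\xi)\|^2$ on $V$. So $\xi\mapsto\theta=(\xi,h(\xi))$ is an isomorphism onto an algebraic subset $V'$ of the sphere $\|\theta\|^2=R$.

Let $J$ bound the degrees of the equations of $V'$, and embed $V'$ by $\theta^{(j)}=\theta^{\otimes j}$ for $1\le j\le J$. The image is cut out by affine equations and the quadratic equations $\theta^{(j+1)}=\theta^{(1)}\otimes\theta^{(j)}$. The polynomial
$$
f_1=\sum_{j=1}^J\big(\|\theta^{(j)}\|^2-R^j\big)
$$
vanishes on the image, so Theorem 5 applies. $\square$

### 5.2. Complexity of Existence, Uniqueness and Computation

**Theorem 7 (Hardness).** The following hold for systems with rational data, already for any fixed rational $\rho>0$ and for the systems of Theorem 5.

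(i) Deciding whether a stabilizing solution exists is $\exists\mathbb R$-complete.

(ii) Deciding Assumption A is $\forall\mathbb R$-hard, and hence coNP-hard. This remains so when a rational regular stabilizing solution is part of the input.

(iii) Suppose that an algorithm, given a system satisfying Assumption A and an integer $q$, computes $\bar G$ to within $2^{-q}$ in time polynomial in $q$ and the input size. Then NP = RP.

*Proof.* (i) A real matrix $E$ is Hurwitz if and only if $E^\intercal Y^\intercal Y+Y^\intercal YE=-I$ for some real $Y$. Adding two such equations to (1)–(2) shows that the problem lies in $\exists\mathbb R$. For hardness, take an instance of Theorem 1 in the variables $\xi$. Add a variable $t$ and the polynomial $f_1=\|\xi\|^2+t^2-1$, and apply Theorem 5.

(ii) Take a system $f_l(\xi)=0$ of the kind just constructed, and let $\tilde f_l(t,\theta)$ be the quadratic form with $\tilde f_l(1,\xi)=f_l(\xi)$. Consider
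$$
t^2+\|\theta\|^2-t=0,\qquad\tilde f_l(t,\theta)=0\quad\text{for all }l .
$$
The origin is a solution. The other solutions are the points $(1,\xi)/(1+\|\xi\|^2)$, where $\xi$ is a common zero of the $f_l$. So the system given by Theorem 5 satisfies Assumption A exactly when the $f_l$ have no common zero. The stabilizing solution attached to the origin is rational, and the proof of Theorem 4 computes it in polynomial time.

(iii) Given a circuit of NAND gates, introduce a variable $\xi_i$ for each wire. Impose $\xi_i^2=\xi_i$ for each wire, $\xi_i=1-\xi_j\xi_l$ for each gate, and the value $1$ at the output. Take $f_1=\sum_i(\xi_i^2-\xi_i)$. The points of $V$ correspond bijectively to the satisfying assignments.

If there is exactly one, then the system of Theorem 5 satisfies Assumption A. By (20), an approximation of $\bar G$ to within $\varepsilon/3$ reveals the assignment, and $\log(1/\varepsilon)$ is polynomially bounded. Theorem 2 completes the proof. $\square$

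### 5.3. Invariant Subspace Methods

An *eigenvalue computation of order $q$* starts from the rational numbers and performs finitely many steps. Each step is an arithmetic operation, a complex conjugation, or the extraction of an eigenvalue of a matrix of order at most $q$ whose entries have already been computed. For $q\ge2$, this covers square roots and the Schur, Jordan and singular value decompositions of such matrices, nested to any depth. The degree argument below follows Bajaj [23] and Bannister et al. [24].

**Theorem 8 (No Small Eigenvalue Formula).** Let $\rho>0$ be rational, let $\mathfrak p$ be an odd prime, and put $n=(4\lceil\log_2\mathfrak p\rceil+5)^2$. There is a rational system of state dimension $n$ that satisfies Assumption A and whose solution generates the field $\mathbb Q(2^{1/\mathfrak p})$. Every eigenvalue computation of its matrix $\bar G$ has order at least
$$
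\mathfrak p>2^{(\sqrt n-9)/4}.
$$

*Proof.* Put $J=\lceil\log_2\mathfrak p\rceil$, $n_J=\mathfrak p$ and $n_j=\lceil n_{j+1}/2\rceil$ for $j<J$. Then $n_0=1$ and $n_1=2$. Let $\epsilon_j=2n_j-n_{j+1}\in\{0,1\}$, so that $\epsilon_0=0$. With the constants $\alpha_J=2$ and $\alpha_J'=\frac12$, consider
$$
\alpha_j^2=\alpha_{j+1}\alpha_0^{\epsilon_j},\qquad(\alpha_j')^2=\alpha_{j+1}'(\alpha_0')^{\epsilon_j}\qquad(0\le j<J),\qquad\alpha_0\alpha_0'=1 .
$$
The last equation makes $\alpha_0$ and $\alpha_0'$ nonzero. By induction, $\alpha_j=\alpha_0^{n_j}$ and $\alpha_j'=(\alpha_0')^{n_j}$. So there is exactly one real solution, and it has $\alpha_0=2^{1/\mathfrak p}$.

Let $f_1$ be the sum of the first $2J$ equations, each written as left side minus right side, with weight $J$ on the two equations for $j=0$. Its quadratic part is positive definite, because $|\alpha_0\alpha_{j+1}|\le\frac12(\alpha_0^2+\alpha_{j+1}^2)$.

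Apply Theorem 5 with $d=2J$ and $g=2J+2$. The resulting system has the stated dimension and satisfies Assumption A. By parts (ii) and (iv), the entries of $\bar G$, and also those of the whole solution, generate $\mathbb Q(2^{1/\mathfrak p})$. This field has degree $\mathfrak p$ by Eisenstein's criterion.

Consider an eigenvalue computation of order $q<\mathfrak p$. At each extraction, adjoin the eigenvalue and then its complex conjugate. This produces a tower of fields in which every step has degree at most $q$. The degree of the last field is not divisible by $\mathfrak p$, so it cannot contain $2^{1/\mathfrak p}$. Finally, $\mathfrak p>2^{J-1}=2^{(\sqrt n-9)/4}$. $\square$
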